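\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bt}{\bar\theta}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\T}{\mathsf{T}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
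\DeclareMathOperator{\med}{med}

\begin{document}
\title[The near-critical ferromagnetic regime of the SKFI model]{Fluctuations of the free energy of the Sherrington--Kirkpatrick model in the near-critical ferromagnetic regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60F05, 82B44; Secondary: 60B20, 82D30.}
\keywords{Spin glass, Ferromagnetic transition, Central limit theorem, Disorder chaos.}

\begin{abstract}
Dey and Kang proved a central limit theorem for the free energy of the Sherrington--Kirkpatrick model with Curie--Weiss interaction at fixed parameters in the ferromagnetic regime. We extend it to couplings $\gamma_N\downarrow1$ that approach the phase boundary at any rate outside the critical window, and to inverse temperatures $\beta_N$ that may be critical. The free energy is asymptotically Gaussian, with an explicit variance, as soon as $N(\gamma_N-1)^2(\gamma_N-\beta_N)\to\infty$. At fixed $\beta<1$ this condition is optimal. At $\beta=1$ and $\gamma_N=1+N^{-\alpha}$, the variance of $\ln Z_N$ is asymptotic to $N^{1-3\alpha}$ for every $\alpha\in(0,1/3)$. The result holds for mixed even $p$-spin interactions under a second moment condition. The proof compares the model with its average over rotations, and controls the fluctuations of the difference of the two free energies even when the second moment bound on their ratio diverges.
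\end{abstract}
\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction}\label{sec:intro}
Adding a Curie--Weiss term of strength $\gamma$ to the Sherrington--Kirkpatrick (SK) Hamiltonian at inverse temperature $\beta$ gives the SKFI model. For $\beta\le1$ it magnetizes when $\gamma$ exceeds $1$. The main theorem of Dey and Kang~\cite{DK26a} says that, at fixed parameters in the ferromagnetic regime, the log-partition function has Gaussian fluctuations of order $\sqrt N$. For fixed $\beta<1$ and $\gamma=1+O(N^{-1/2})$ they find instead a non-Gaussian limit of order one.

These results leave open the range $N^{-1/2}\ll\gamma-1\ll1$, and they do not describe the onset of ferromagnetism at or near $\beta=1$. The proof of the ferromagnetic theorem rests on large deviation estimates of speed $N$, whose constants degenerate as the magnetization tends to zero. In this paper we prove the central limit theorem all the way down to the critical window, uniformly up to the critical temperature.

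\subsection{The model}
Let $W$ be an $N\times N$ GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. For $x,x'\in\mathbb R^N$ put $R(x,x')=x\cdot x'/N$ and $m(x)=N^{-1}\sum_ix_i$. Let $\hat H$ be an independent centered Gaussian process on $\Sigma_N=\{-1,1\}^N$ with covariance $N\hat\xi(R)$, where
\[
 \hat\xi(r)=\sum_{p\ge4\text{ even}}\beta_p^2r^p,\qquad \sum_p2^p\beta_p^2<\infty,
\]
is fixed. The Hamiltonian and the partition function are
\[
 H_N(\sigma)=\frac\beta2\,\sigma^\T W\sigma+\hat H(\sigma)+\frac{\gamma N}2\,m(\sigma)^2,
 \qquad Z_N(\beta,\gamma)=\sum_{\sigma\in\Sigma_N}e^{H_N(\sigma)} .
\]
This is the mixed even-spin model of~\cite[Section~2]{DK26a} with $\beta_2=\beta/\sqrt2$ and no external field. The \emph{pure $2$-spin model} is the case $\hat\xi=0$. Deleting the diagonal of $W$ changes $\ln Z_N$ by a Gaussian of bounded variance, which affects none of our results.

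\subsection{The ferromagnetic regime}
By Chen's formula~\cite{Che14}, the limiting free energy is the maximum over $\mu\in[-1,1]$ of $F^{SK}(\beta,\gamma\mu)-\gamma\mu^2/2$, where $F^{SK}(\beta,h)$ is the limiting free energy at $\gamma=0$ in an external field $h$. Let $\Omega(\beta,\gamma)$ be the set of maximizers. Dey and Kang prove~\cite[Theorem~1.4(iii), Corollary~2.5]{DK26a} that if $(\beta,\gamma)$ is fixed, $\beta>0$, and $\Omega(\beta,\gamma)=\{-\mu,\mu\}$ with $\mu>0$, then
\begin{equation}\label{eq:DK}
 N^{-1/2}\big(\ln Z_N-\E\ln Z_N\big)\dto\cN(0,\nu).
\end{equation}
The constant $\nu>0$ is the variance found by Chen, Dey, and Panchenko~\cite{CDP17} for the field $\gamma\mu$. We write it as $\nu_{\beta,\gamma}$.

\subsection{Main results: fluctuations down to the critical window}
Let $I(r)=\frac{1+r}2\ln(1+r)+\frac{1-r}2\ln(1-r)$, so that $I(r)\ge r^2/2+r^4/12$. We consider sequences $(\beta_N,\gamma_N)$ satisfying the following conditions.
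\begin{enumerate}[label=(H\arabic*)]
 \item $\beta_N\to\beta_\infty\in(0,1]$, and $\frac12\beta_\infty^2r^2+\hat\xi(r)<I(r)$ for $0<r\le1$.
 \item $\gamma_N>1$, $\gamma_N\to1$, and $\beta_N-1\le c_0(\gamma_N-1)$ for some fixed $c_0\in(0,1)$.
\end{enumerate}
The inequality in (H1) is automatic for the pure $2$-spin model. The last inequality in (H2) is automatic if $\beta_N\le1$. It also allows every ray from the triple point $(1,1)$ into the region $\gamma>\max(1,\beta)$. Define
\begin{equation}\label{eq:AB}
 A_N=\frac{9\beta_N^2}{2(1+2\beta_N^2)^2}\,N(\gamma_N-1)^2(\gamma_N^2-\beta_N^2),
 \qquad
 B_N=-\frac12\ln\Big(1-\frac{\beta_N^2}{\gamma_N^2}\Big).
\end{equation}

\begin{thm}\label{thm:main}
Assume \textup{(H1)}, \textup{(H2)}, and $A_N\to\infty$. Write $Z_N=Z_N(\beta_N,\gamma_N)$.
\begin{enumerate}[label=\textup{\roman*)}]
 \item With $\med$ denoting the median,
 \[
  \frac{\ln Z_N-\med(\ln Z_N)}{\sqrt{A_N+B_N}}\dto\cN(0,1).
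 \]
 \item If $A_N\ge N^c$ for some $c>0$, then $\var(\ln Z_N)\sim A_N$ and
 \[
  \frac{\ln Z_N-\E\ln Z_N}{\sqrt{A_N}}\dto\cN(0,1).
 \]
\end{enumerate}
\end{thm}

For $\gamma_N=1+N^{-\alpha}$, the variance is therefore of order $N^{1-2\alpha}$ when $\beta<1$ is fixed and $0<\alpha<1/2$. It is asymptotic to $N^{1-3\alpha}$ when $\beta=1$ and $0<\alpha<1/3$. Combining Theorem~\ref{thm:main} with~\eqref{eq:DK} gives one statement for the whole region $\beta\le1<\gamma$.

\begin{cor}\label{cor:uniform}
In the pure $2$-spin model, $\Omega(\beta,\gamma)=\{-\mu,\mu\}$ with $\mu>0$ whenever $0<\beta\le1<\gamma$. Let $\beta_N\le1$ be bounded away from zero, let $\gamma_N>1$ be bounded, and suppose that $N(\gamma_N-1)^2(\gamma_N-\beta_N)\to\infty$. Then
\[
 \frac{\ln Z_N-\med(\ln Z_N)}{\sqrt{N\nu_{\beta_N,\gamma_N}+B_N}}\dto\cN(0,1).
\]
If $\gamma_N\to1$, then $N\nu_{\beta_N,\gamma_N}\sim A_N$.
\end{cor}

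\begin{rem}[Optimality]
For fixed $\beta<1$, the condition $A_N\to\infty$ means $\sqrt N(\gamma_N-1)\to\infty$. For $\gamma_N=1+\theta N^{-1/2}$, the pure $2$-spin model has the non-Gaussian limit of~\cite[Theorem~1.4(ii)]{DK26a}. So the condition cannot be dropped. The term $B_N$ matters only when $\beta_N\to1$ and $A_N=O(\ln N)$.
\end{rem}

\begin{rem}[Scope]
We do not treat the ferromagnet--spin glass boundary at fixed $\beta>1$, approaches to the triple point that are tangent to this boundary, or mixed models that violate \textup{(H1)}. When $A_N$ grows more slowly than every power of $N$, we prove convergence in law but not convergence of moments.
\end{rem}

\subsection{Related results}
\textbf{Spherical models.} Baik and Lee~\cite{BL16,BL17} found the fluctuations of the spherical SK and SKFI models by saddle point analysis. The ferromagnetic transition is treated in~\cite{BLW18}, the triple point in~\cite{JKOP24}, and external fields in~\cite{LS20}. Section~\ref{sec:sphere} is a real-variable form of their method.

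\textbf{Ising models.} The paramagnetic regime was analyzed by Banerjee~\cite{Ban20}. Dey and Wu~\cite{DW23} proved limit theorems for the SK model in a vanishing external field at fixed high temperature. For the zero-field pure $2$-spin model we use the following theorem of Dey and Kang~\cite{DK26b}: if $b_N\to1$ and $N^{1/3}(1-b_N)\to\infty$, then
\begin{equation}\label{eq:DKzero}
 \big({-\tfrac12}\ln(1-b_N^2)\big)^{-1/2}\big(\ln Z_N(b_N,0)-\E\ln Z_N(b_N,0)\big)\dto\cN(0,1).
\end{equation}

\textbf{Sphere-to-cube comparison.} The idea of dividing the Ising partition function by its rotational average and computing a second moment is due to Du and Huang~\cite{DH26}. They showed that the ratio tends to one at $\beta=1$, $\gamma=0$. Cheng, Liu, Shao, and Xu~\cite{CLSX26} reached $\beta-1=o(N^{-1/4})$ through a cubic tail bound for the overlap. A comparison of this type for the SKFI model was suggested in~\cite[Remark~1.7]{DK26a}. In our setting the second moment bound is $\exp(CN(\gamma-1)^4)$, so this argument alone also stops at $N^{-1/4}$.

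The main new step, in Section~\ref{sec:compare}, passes this threshold. We show that the two Gibbs measures still have the same two-point function to leading order, and that this suffices to match the fluctuations. The step uses three earlier ideas: Talagrand's combination of the Paley--Zygmund inequality with convexity and concentration~\cite[Chapter~11]{Tal11}; the interpolation of Chen and Lam~\cite{CL19}; and the application in~\cite{DK26a} of the Gaussian variance formula of~\cite{Cha09} to a difference of two free energies.

\subsection{Organization and notation}
Section~\ref{sec:outline} reduces Theorem~\ref{thm:main} to two propositions. Sections~\ref{sec:sphere} and~\ref{sec:second} contain estimates at fixed magnetization. Sections~\ref{sec:clt} and~\ref{sec:compare} prove the propositions, and Section~\ref{sec:cor} proves Corollary~\ref{cor:uniform}.

We drop the index $N$ from the parameters and always take $N$ large. The positive constants $c,C$ do not depend on $N$ and may change from line to line. The symbol $\const$ stands for a deterministic quantity of size $O(N)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All arguments apply equally along subsequences of $N$.

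\section{Setting and outline of the proof}\label{sec:outline}

\subsection{The averaged partition function}
Assume the hypotheses of Theorem~\ref{thm:main} and put
\[
 \delta=\gamma-1,\qquad\kappa=\gamma-\beta,\qquad V=N\delta^2\kappa\asymp A_N .
\]
By (H2) we have $\kappa\ge(1-c_0)\delta$, and hence
\begin{equation}\label{eq:scales}
 0<\kappa\le2,\qquad\beta-1\le C\kappa,\qquad V\to\infty,\qquad V\le CN\kappa^3 .
\end{equation}
We call an event \emph{likely} if its probability tends to one and, in case $V\ge N^c$ for some $c>0$, is $1-O(N^{-D})$ for every $D$.

Let $\bv=N^{-1/2}(1,\dots,1)$ and $H_W(x)=\frac\beta2x^\T Wx$. For $m\in[-1,1]$ we always write $t=m^2$. The spherical slice of magnetization $m$ is
\[
 \mathbb S_m=\big\{x=\sqrt N\,m\bv+y:\ y\perp\bv,\ |y|^2=N(1-t)\big\}.
\]
Let $S_m$ be the uniform average of $e^{H_W}$ over $\mathbb S_m$, and let $\pi_m$ be the corresponding Gibbs measure. Let $\Sigma_{N,m}=\Sigma_N\cap\mathbb S_m$ and $P(m)=2^{-N}|\Sigma_{N,m}|$. Sums over $m$ run over the values with $P(m)>0$. Define
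\[
 w_m=P(m)e^{\gamma Nt/2}S_m,\qquad\tZ=\sum_mw_m .
\]

Let $O$ be an independent Haar element of the group $SO(N-1)$ of rotations fixing $\bv$, and put
\[
 X_m=\frac1{S_m|\Sigma_{N,m}|}\sum_{\sigma\in\Sigma_{N,m}}e^{H_W(O\sigma)+\hat H(\sigma)-N\hat\xi(1)/2},
 \qquad Z=\sum_mw_mX_m .
\]
Up to a deterministic factor, $Z$ is the partition function $Z_N$ with $W$ replaced by $O^\T WO$. This replacement preserves the law of $W$ and the value of every $S_m$. We write $\pr',\E'$ for probability and expectation over $(O,\hat H)$ given $W$. Then $\E'X_m=1$ and $\E'Z=\tZ$. The Gibbs average associated with $X_m$ is denoted by $\la\cdot\ra_m$, and under it we write $x=O\sigma\in\mathbb S_m$.

\begin{prop}\label{prop:clt}
For a suitable deterministic centering, $(\ln\tZ-\const)/\sqrt{A_N+B_N}\dto\cN(0,1)$. If $V\ge N^c$, these random variables are bounded in $L^4$.
\end{prop}

\begin{prop}\label{prop:compare}
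The following statements hold.
\begin{enumerate}[label=\textup{\roman*)}]
 \item If $\delta=o(N^{-1/4})$, then $Z/\tZ\to1$ in probability.
 \item If $\delta\ge cN^{-1/4}$ for some $c>0$, then $\var(\ln Z-\ln\tZ)=o(V)$.
\end{enumerate}
\end{prop}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof, assuming Propositions~\ref{prop:clt} and~\ref{prop:compare}]
Passing to subsequences, we may assume that one case of Proposition~\ref{prop:compare} applies. In either case
\[
 U_N=(\ln Z-\const)/\sqrt{A_N+B_N}\dto\cN(0,1)
\]
for a suitable centering. Then $\med U_N\to0$, which proves (i).

For (ii), note that $B_N=O(\ln N)=o(A_N)$. It thus suffices to show that $U_N^2$ is uniformly integrable. If $\delta\ge cN^{-1/4}$, this follows directly from the two propositions. If $\delta=o(N^{-1/4})$, the upper tail is controlled by Proposition~\ref{prop:clt} and the bound $\pr(Z\ge e^x\tZ)\le e^{-x}$. For the lower tail we argue as in~\cite{PV18}. Let $\Phi_0$ be the standard normal distribution function. Since $\ln Z_N$ is a convex function of a Gaussian vector, Ehrhard's inequality~\cite{Ehr83} shows that $x\mapsto\Phi_0^{-1}(\pr(U_N\le x))$ is concave. Its values at $0$ and $1$ tend to $0$ and $1$. Therefore $\pr(U_N\le x)\le\Phi_0(1+x/2)$ for all $x\le0$.
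\end{proof}

\section{The spherical model at fixed magnetization}\label{sec:sphere}
In this section and the next we use only (H1) and~\eqref{eq:scales}. The coupling $\gamma$ plays no role.

\subsection{A Gaussian representation}
Let $W'$ be the compression of $W$ to $\bv^\perp$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{N-1}$. Write $W\bv=W_0\bv+g/\sqrt N$ with $g\perp\bv$. Then $W'$, $W_0\sim\cN(0,2/N)$, and $g$ are independent. The coordinates $g_i$ of $g$ in an eigenbasis of $W'$ are independent standard Gaussians. For $z>\beta\lambda_1$, let $G=(z-\beta W')^{-1}$, with eigenvalues $G_i$, and define
\[
 \Gamma(z)=z-\beta W_0-\frac{\beta^2}Ng^\T Gg,\qquad
 \Phi(z,t)=\frac{Nz}2-\frac12\ln\det(z-\beta W')-\frac{Nt}2\Gamma(z).
\]
With $a=\beta mGg$, we have for every $y\perp\bv$
\begin{equation}\label{eq:square}
 H_W(\sqrt Nm\bv+y)=\frac z2\big(Nt+|y|^2\big)-\frac{Nt}2\Gamma(z)-\frac12(y-a)^\T G^{-1}(y-a).
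\end{equation}
So under $\pi_m$, the vector $y$ has the law $\cN(a,G)$ conditioned on $|y|^2=N(1-t)$. Let $p_{z,t}$ be the density of $|y|^2$ under $\cN(a,G)$ at the point $N(1-t)$. Polar coordinates give
\begin{equation}\label{eq:rep}
 S_m=c_N(1-t)^{-(N-3)/2}\,p_{z,t}\,e^{\Phi(z,t)},
\end{equation}
where $c_N$ depends only on $N$. Under $\cN(a,G)$,
\[
 |a|^2=Nt(\Gamma'-1),\qquad N(1-t)-\E|y|^2=2\partial_z\Phi,\qquad
 \varsigma^2:=\var|y|^2=2\tr G^2+4a^\T Ga,
\]
and $4a^\T Ga=2Nt|\Gamma''|$. For $t<1$, the function $\Phi(\cdot,t)$ is strictly convex and has a unique minimizer $z_t$. We put $\Phi^*(t)=\Phi(z_t,t)$, so that
\begin{equation}\label{eq:envelope}
 (\Phi^*)'(t)=-\tfrac N2\Gamma(z_t).
\end{equation}

\subsection{Spectral inputs}
Let $\varrho$ be the semicircle law on $[-2,2]$, and let
\[
 \mathcal E(E)=\#\{i:\lambda_i\ge E\}-N\varrho([E,\infty)).
\]
We use three known facts. By interlacing, they apply to $W'$ as well as to $W$.
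\begin{enumerate}[label=(R\arabic*)]
 \item $N^{2/3}(\|W\|-2)$ is tight~\cite{TW96}.
 \item For all $\eta,D>0$, with probability $1-O(N^{-D})$ we have $\sup_E|\mathcal E(E)|\le N^\eta$ and $\|W\|\le2+N^{-2/3+\eta}$~\cite{EYY12}.
 \item $\E|\mathcal E(E)|\le C\ln\big(2+N(2-E)_+^{3/2}\big)$ for all $E$.
\end{enumerate}
Fact (R3) is assembled as follows. For the GUE, the mean of $\mathcal E(E)$ is bounded uniformly in $E$ and $N$~\cite{GT05}. For $E\ge0$, the variance is asymptotic to $(2\pi^2)^{-1}\ln(N(2-E)^{3/2})$ when the argument of the logarithm diverges~\cite{Gus05}. Otherwise it is bounded, since a determinantal count has variance at most its mean. Negative $E$ follow by symmetry. Finally, every second point of the union of independent GOE spectra of sizes $n$ and $n+1$ forms a GUE spectrum of size $n$~\cite{FR01}. With interlacing, this transfers both bounds to the GOE.

For $\theta>\beta$ write
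\[
 z(\theta)=\theta+\beta^2/\theta,\qquad\bt=\theta-\beta .
\]
Then $z(\theta)-2\beta=\bt^2/\theta$. The function $f_0(z)=\int(z-\beta E)^{-1}\varrho(dE)$ satisfies $f_0(z(\theta))=1/\theta$.

\begin{lem}\label{lem:good}
There are a likely event $\cG$ and a random variable $Y\ge1$, with $\sup_N\E[Y^p;\cG]<\infty$ for every $p$, such that the following holds on $\cG$. We have $\|W\|\le3$ and $Y\le V^{1/100}$. With $\eps=Y(N\kappa)^{-1/2}$, uniformly for $z=z(\theta)$ and $\theta\in[\beta+\kappa/4,2]$,
\begin{gather*}
 0<G_i\le C\bt^{-2},\qquad|g_i^2-1|G_i\le CN\eps,\qquad
 \frac{\tr G}N=\frac1\theta+o\big((N\kappa)^{-1/2}\big),\qquad
 \frac{\tr G^2}N=\frac{1+O(\eps/\bt)}{\theta^2-\beta^2},\\
 \Gamma=\theta+O(\eps),\qquad
 \Gamma'=\frac{\theta^2+O(\eps/\bt)}{\theta^2-\beta^2},\qquad|\Gamma''|\le C\bt^{-3}.
\end{gather*}
\end{lem}

By~\eqref{eq:scales}, on $\cG$ we have $\eps=o(\kappa)$ and $\eps=o(N^{-0.3})$.

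\begin{proof}
Let $E_+=2+\kappa^2/(64\beta)$. For $E\le E_+$ we have $z-\beta E\ge c(\bt^2+(2-E)_+)$. Let $\cG_0$ be the event that all $\lambda_i$ lie in $[-3,E_+]$ and
\[
 \int_{-3}^{E_+}\frac{|\mathcal E(E)|\,dE}{(\kappa^2+(2-E)_+)^2}\le\frac{(N\kappa^3)^{3/8}}{\kappa^2}.
\]
By (R3), the integral has mean at most $C(N\kappa^3)^{1/4}\kappa^{-2}$. Together with (R1) and (R2), this shows that $\cG_0$ is likely. Put $f(z)=N^{-1}\tr G$ and $k(z)=N^{-1}g^\T Gg$. Integration by parts gives, on $\cG_0$,
\begin{equation}\label{eq:f}
 |f^{(j)}-f_0^{(j)}|\le C(N\kappa)^{-1/2}(N\kappa^3)^{-1/8}\,\bt^{-2j},\qquad j=0,1,2.
\end{equation}
Let $z_-=z(\beta+\kappa/4)$ and
\[
 Y=1+\sqrt N|W_0|+\sqrt{\kappa/N}\,\max_l\Big|\sum_{i\le l}(g_i^2-1)G_i(z_-)\Big| .
\]
On $\cG_0$ we have $\tr G(z_-)^2\le CN/\kappa$. The Doob and Marcinkiewicz--Zygmund inequalities, applied given $W'$, then bound all moments of $Y$ on $\cG_0$. Thus $\cG=\cG_0\cap\{\|W\|\le3,\ Y\le V^{1/100}\}$ is likely.

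The sequence $G_i(z)^{1+j}/G_i(z_-)$ is the product of two monotone sequences, bounded by $1$ and by $C\bt^{-2j}$. Summation by parts gives $|k^{(j)}-f^{(j)}|\le C\eps\bt^{-2j}$. The assertions now follow from this bound, \eqref{eq:f}, the definition of $Y$, and the values $f_0'=-1/(\theta^2-\beta^2)$ and $f_0''=O(\bt^{-3})$.
\end{proof}

\subsection{The saddle point}
Let $\theta_t\ge\max(1,\beta)$ be the solution of
\[
 t=T(\theta):=(1-1/\theta)(1-\beta^2/\theta^2),
\]
and put $\bt_t=\theta_t-\beta$. Define also
\[
 \Upsilon(t)=-\tfrac12\ln(1-t)-I(\sqrt t)=t^2/6+O(t^3).
\]
Fix $t_0>0$ so small that $\theta_{t_0}\le1.05$ and $0\le\Upsilon''\le0.35$ on $[0,t_0]$. We call $t\in[0,t_0]$ \emph{regular} if $\bt_t\ge\kappa/2$. For regular $t$, \eqref{eq:scales} gives $\theta_t-1\le C\bt_t$, and so
\begin{equation}\label{eq:T}
 t\le\theta_t-1,\qquad t\asymp(\theta_t-1)\bt_t\le C\bt_t^{\,2},\qquad
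 T'(\theta_t)\asymp\bt_t,\qquad T'(\theta_t)\le1.1 .
\end{equation}

\begin{lem}\label{lem:saddle}
The following hold on $\cG$.
\begin{enumerate}[label=\textup{\roman*)}]
 \item If $z=z(\theta)$ is as in Lemma~\ref{lem:good}, $t\le t_0$, and $t=O(\bt^2)$, then $\varsigma^2\asymp N/\bt$ and $p_{z,t}\le C(\bt/N)^{1/2}$.
 \item If $t$ is regular, then $z_t=z(\theta_t+O(\eps))$ and
 \[
  \Gamma(z_t)=\theta_t+O(\eps),\qquad p_{z_t,t}\asymp(\bt_t/N)^{1/2},\qquad
  \Phi^*(t)=\Phi(z(\theta_t),t)+O(N\bt_t\eps^2).
 \]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The order of $\varsigma^2$ follows from Lemma~\ref{lem:good}. In the eigenbasis, $|y|^2$ is a sum of independent terms $y_i^2$ with variances
\[
 \varsigma_i^2=2G_i^2+4a_i^2G_i\le C(1+g_i^2)G_i^2\le C(\bt^{-4}+N\eps\bt^{-2})=o(\varsigma^2).
\]
Their centered fourth moments are $O(\varsigma_i^4)$, so Lyapunov's theorem applies. Moreover,
\[
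 \big|\E e^{\mathrm isy_i^2}\big|^{-4}=(1+4G_i^2s^2)\exp\Big(\frac{8a_i^2G_is^2}{1+4G_i^2s^2}\Big)\ge1+2\varsigma_i^2s^2 .
\]
Once $\max_i\varsigma_i^2\le\varsigma^2/4$, concavity of the logarithm gives $|\E e^{\mathrm is|y|^2}|\le(1+\varsigma^2s^2/2)^{-1}$. By Fourier inversion and dominated convergence, the density of $(|y|^2-\E|y|^2)/\varsigma$ converges uniformly to the standard normal density. This proves (i).

(ii) For $|\theta-\theta_t|\le\bt_t/2$, Lemma~\ref{lem:good} and~\eqref{eq:T} give
\[
 \frac2N\partial_z\Phi(z(\theta),t)=1-\frac1\theta-\frac{t\theta^2}{\theta^2-\beta^2}+O(\eps).
\]
The main term vanishes at $\theta_t$ and has derivative at least $1/4$. This locates $z_t$ and gives the value of $\Gamma(z_t)$. At $z_t$ we have $\E|y|^2=N(1-t)$, so the local limit theorem gives the order of $p_{z_t,t}$. The last estimate follows from convexity, because $\partial_z\Phi(z(\theta_t),t)=O(N\eps)$ and $z(\theta_t)-z_t=O(\bt_t\eps)$.
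\end{proof}

\subsection{Overlap estimates}
For regular $t$, let $\bar x_m=\sqrt Nm\bv+a$, with $a$ evaluated at $z_t$. For two points $x^1,x^2\in\mathbb S_m$ put $r=y^1\cdot y^2/(N(1-t))$, and define the event
\[
 \cB_u=\Big\{\big|x^1\cdot x^2-|\bar x_m|^2\big|\ge Nu\Big\}\cup\Big\{\big|x^1\cdot\bar x_m-|\bar x_m|^2\big|\ge Nu\Big\}.
\]

\begin{lem}\label{lem:overlap}
Let $d\ge N^{-0.3}$ with $d\to0$. On $\cG$, uniformly over regular $t$ with $\theta_t-1\le d$,
\begin{align}
 \pi_m^{\otimes2}(\cB_u)&\le N^Ce^{-cN\kappa u^2}&&\text{for }0<u\le\kappa,\label{eq:B}\\
 \pi_m^{\otimes2}(|r|\ge u)&\le e^{-cNu^3}&&\text{for }Cd\le u\le1.\label{eq:cubic}
\end{align}
\end{lem}

\begin{proof}
Take $z$ as in Lemma~\ref{lem:saddle}(i) and $|\omega|\le c\bt^2$, so that $|\omega|\|G\|\le1/2$. For independent $y^1,y^2\sim\cN(a,G)$,
\[
 \ln\E e^{\omega(y^1\cdot y^2-|a|^2)}=-\tfrac12\ln\det(1-\omega^2G^2)+\omega^2a^\T G(1-\omega G)^{-1}a\le\tfrac12\omega^2\varsigma^2 .
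\]
The same bound holds for $a\cdot y^1-|a|^2$. Now dilate each $y^j$ so that $|y^j|^2$ increases from $N(1-t)$ by at most $1$. This changes the exponents by $O(1)$, and it changes the Gaussian density in polar coordinates by a bounded factor. Hence, for $Q=y^1\cdot y^2-|a|^2$ or $Q=a\cdot y^1-|a|^2$,
\begin{equation}\label{eq:mgf}
 \pi_m^{\otimes2}(e^{\omega Q})\le Cp_{z,t}^{-2}e^{\omega^2\varsigma^2/2}
 \le N^C\exp\big(2\Phi(z,t)-2\Phi^*(t)+CN\omega^2/\bt\big).
\end{equation}
The last step uses the fact that $p_{z,t}e^{\Phi(z,t)}$ does not depend on $z$, by~\eqref{eq:rep}. Taking $z=z_t$ and $\omega=\pm c\kappa u$ gives~\eqref{eq:B}.

For~\eqref{eq:cubic}, let $\eta>0$ be a small constant, let $u\ge d/\eta$, and take $z=z(\theta)$ with $\theta=\theta_t+\eta u$. Then $|a|^2\le CNt/\bt_t\le CNd\le Nu/4$. Also
\[
 \partial_z\Phi(z,t)\le\tfrac12(N-\tr G)\le CN\eta u,\qquad 0\le z-z_t\le C\bt\eta u .
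\]
By convexity, $\Phi(z,t)-\Phi^*(t)\le CN\bt\eta^2u^2$. Since $\bt\ge\eta u$, we may take $\omega=\pm c\bt\eta u$ in~\eqref{eq:mgf}. This gives
\[
 \pi_m^{\otimes2}(|r|\ge u)\le N^C\exp\big(-N\bt u^2(c\eta-C\eta^2)\big),
\]
with $c,C$ independent of $\eta$. We fix $\eta$ small and conclude from $\bt\ge\eta u$ and $Nu^3\ge N^{0.1}$.
\end{proof}

\section{The second moment at fixed magnetization}\label{sec:second}
We begin with two elementary bounds. If $\sigma^1,\sigma^2$ are independent and uniform on $\Sigma_{N,m_1}$ and $\Sigma_{N,m_2}$, then
\begin{equation}\label{eq:entropy}
 \pr\big(R(\sigma^1,\sigma^2)=q\big)\le(N+1)^2\exp\big(-NI(q)+N|m_1m_2q|\big).
\end{equation}
Indeed, independent spins of mean $m_j$ lie in $\Sigma_{N,m_j}$ with probability at least $1/(N+1)$. For such spins, the Chernoff bound with parameter $\tanh^{-1}q$ is $e^{-NI(q)}(1+m_1m_2q)^N$.

Next, for each fixed $\eta>0$, with probability at least $1-e^{-cN}$,
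\begin{equation}\label{eq:Slower}
 S_m\ge\exp\big(N(\beta^2/4-\eta-C|m|)\big)\quad\text{for all }m.
\end{equation}
For $m=0$ this follows from Gaussian concentration, since the limiting spherical SK free energy is $\beta_\infty^2/4$ (see~\cite{BL16}, and use continuity if $\beta_\infty=1$). On $\{\|W\|\le3\}$ we have $|\ln S_m-\ln S_0|\le CN|m|$.

\begin{lem}\label{lem:second}
Let $d$ be as in Lemma~\ref{lem:overlap}. On a likely event depending only on $W$, uniformly over $m$ with $P(m)>0$, $t$ regular, and $\theta_t-1\le d$,
\begin{align}
 \E'X_m^2&\le(1+o(1))\,e^{CNd^4},\label{eq:second}\\
 \E'\big[X_m^2\la\mathbf 1_{\cB_u}\ra_m\big]&\le N^Ce^{CNd^4-cN\kappa u^2}+e^{-cNd^3}\qquad(N^{-1/2}\le u\le\kappa).\label{eq:secondB}
\end{align}
\end{lem}

\begin{proof}
Let $(e_1,e_2)$ be a uniform orthonormal pair in $\bv^\perp$. Let $x^1$ and $x^2(r)$ be the points of $\mathbb S_m$ whose $y$-components have directions $e_1$ and $re_1+\sqrt{1-r^2}\,e_2$. For a function $\varphi\ge0$ of two points, put
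\[
 J_\varphi(r)=\E_{e_1,e_2}\big[\varphi(x^1,x^2(r))\,e^{H_W(x^1)+H_W(x^2(r))}\big].
\]
Let $P_m$ be the law of $r$ for two uniform points of $\Sigma_{N,m}$. Let $\varpi(r)\propto(1-r^2)^{(N-4)/2}$ be its density for two uniform points of $\mathbb S_m$. With $R=t+(1-t)r$,
\begin{equation}\label{eq:twosums}
 \E'\big[X_m^2\la\varphi\ra_m\big]=S_m^{-2}\sum_rP_m(r)e^{N\hat\xi(R)}J_\varphi(r),\qquad
 \pi_m^{\otimes2}(\varphi)=S_m^{-2}\int\varpi(r)J_\varphi(r)\,dr .
\end{equation}
Fix a small constant $r_0>0$, and recall that $t\le d\to0$.

\emph{Large overlaps.} We have $\E J_1(r)=e^{N\beta^2(1+R^2)/2}$. By~\eqref{eq:entropy} and (H1), the sum in~\eqref{eq:twosums} over $|r|>r_0$, with $\varphi=1$, has mean at most $e^{N\beta^2/2-cN}$. We apply Markov's inequality, a union bound over $m$, and~\eqref{eq:Slower}. On a likely event, these terms contribute at most $e^{-cN}$ to $\E'X_m^2$.

\emph{Small overlaps.} The law $P_m$ is hypergeometric, on a lattice of spacing $\Delta=4/(N(1-t))$. For $|r|\le r_0$, Stirling's formula gives
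\[
 P_m(r)=\Delta\sqrt{N/2\pi}\,\exp\big(-NI_m(r)+O(|r|+1/N)\big),
\]
where $I_m(r)$ is the mutual information of two spins with mean $m$ and correlation $r$. If $\chi$ is such a spin, centered and normalized, then
\[
 I_m(r)=\sum_{k\ge2}\frac{(-r)^k}{k(k-1)}(\E\chi^k)^2=\frac{r^2}2+O(t|r|^3+r^4).
\]
Also $\hat\xi(R)\le C(r^4+d^4)$. Consequently, for $|r'-r|\le\Delta/2$,
\begin{equation}\label{eq:density}
 P_m(r)e^{N\hat\xi(R)}\le\Delta\,\varpi(r')\exp\big(CN(r'^4+d^4)+C|r'|+C/N\big).
\end{equation}
On $\cG$, the function $r\mapsto H_W(x^2(r))$ has second derivative $O(N)$ on $[-1/2,1/2]$. Jensen's inequality therefore gives
\[
 \Delta\,e^{H_W(x^2(r))}\le e^{C/N}\int_{r-\Delta/2}^{r+\Delta/2}e^{H_W(x^2(r'))}\,dr'.
\]
Within this interval $x^1\cdot x^2$ moves by at most $2$, so a pair in $\cB_u$ stays in $\cB_{u/2}$. Let $(\varphi,\varphi')$ be either $(1,1)$ or $(\mathbf 1_{\cB_u},\mathbf 1_{\cB_{u/2}})$. By~\eqref{eq:twosums} and~\eqref{eq:density}, the terms with $|r|\le r_0$ contribute at most
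\[
 e^{CNd^4+C/N}\,\pi_m^{\otimes2}\big(\varphi'\,e^{CNr^4+C|r|}\,\mathbf 1_{|r|\le2r_0}\big)
\]
to $\E'[X_m^2\la\varphi\ra_m]$. If $r_0$ is small enough, \eqref{eq:cubic} and a dyadic decomposition bound the part with $|r|\ge Cd$ by $e^{-cNd^3}$. On the rest, the exponential is at most $e^{CNd^4+Cd}$. This proves~\eqref{eq:second}, and together with~\eqref{eq:B} it proves~\eqref{eq:secondB}.
\end{proof}

\section{The averaged model: proof of Proposition~\ref{prop:clt}}\label{sec:clt}
We return to $\kappa=\gamma-\beta$ and $V=N\delta^2\kappa$. On $\cG$ we then have $\eps=Y\delta/\sqrt V=o(\delta)$.

\subsection{Localization of the magnetization}
Define $t_-$ by $\theta_{t_-}=\gamma-\frac12(1-c_0)\delta$. Every $t\in[t_-,t_0]$ is regular. Put
\[
 \Psi(t)=\tfrac12(\gamma-\theta_t)+\Upsilon'(t).
\]
By~\eqref{eq:T} and the choice of $t_0$, on $[t_-,t_0]$ we have
\[
 -\Psi'(t)=\frac1{2T'(\theta_t)}-\Upsilon''(t)\asymp\frac1{\bt_t},\qquad
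 \Psi(t_-)\ge c\delta,\qquad 2\Psi(t)\le\delta-0.3(\theta_t-1).
\]
So $\Psi$ has a unique zero $t_*$ in this interval, and $\theta_*:=\theta_{t_*}$ lies in $[\gamma,1+4\delta]$. It follows that
\[
 t_-\asymp t_*\asymp t_*-t_-\asymp\delta\kappa,\qquad\bt_t\le C\kappa t/t_*\quad\text{on }[t_-,t_0].
\]
On $[t_-,2t_*]$ we have $\bt_t\asymp\kappa$ and $\theta_t-1\asymp\delta$. Let $z_*=z(\theta_*)$.

\begin{lem}\label{lem:laplace}
On a likely event,
\begin{equation}\label{eq:laplace}
 \ln\tZ=\Phi(z_*,t_*)+\const+O(Y^2),
\end{equation}
and for every $\eta\in(0,1]$,
\begin{equation}\label{eq:tail}
 \sum_{m:\,|t/t_*-1|>\eta}w_m\le C\sqrt V\,e^{CY^2-c\eta^2V}\,\tZ .
\end{equation}
\end{lem}

\begin{proof}
Since $\E S_m=e^{N\beta^2/4}$, $P(m)\le e^{-NI(m)}$, and $\gamma\to1$, the terms with $t>t_0$ have total mean at most $e^{N\beta^2/4-cN}$. Compare them with the term of smallest $|m|$ using~\eqref{eq:Slower}. On a likely event, they sum to at most $e^{-cN}\tZ$.

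For $t\le t_0$, Stirling's formula and~\eqref{eq:rep} give, for every $z>\beta\lambda_1$,
\begin{equation}\label{eq:w}
 w_m\asymp c_NN^{-1/2}\,p_{z,t}\exp\big(\Phi(z,t)+N\gamma t/2+N\Upsilon(t)\big).
\end{equation}
Let $\Theta(t)$ be the exponent at $z=z_t$, and put $w_*=c_NN^{-1}\kappa^{1/2}e^{\Theta(t_*)}$. By~\eqref{eq:envelope} and Lemma~\ref{lem:saddle}, we have $\Theta'=N\Psi+O(N\eps)$ on $[t_-,t_0]$. Note that $Nt_*^2/\kappa\asymp V$ and $N\eps t_*\asymp Y\sqrt V$. Writing $x=t/t_*-1$ and integrating, we get
\begin{align*}
 w_m&\le Cw_*\sqrt{1+x}\,\exp\big(CY^2-cV\min(x^2,|x|)\big)&&\text{for }t\in[t_-,t_0],\\
 w_m&\ge cw_*e^{-CY}&&\text{for }|x|\le V^{-1/2}.
\end{align*}
For $t<t_-$ we use~\eqref{eq:w} with $z=z_{t_-}$. The exponent is then increasing in $t$, because $\Gamma(z_{t_-})<\gamma$. With Lemma~\ref{lem:saddle}(i), this gives $w_m\le Cw_*e^{CY^2-cV}$.

It remains to count terms. Put $n=N\sqrt{t_*/V}\asymp\sqrt{N/\delta}$. The range $|x|\le V^{-1/2}$ contains at least $cn$ values of $m$. Within $t\ge t_-$, each $x$-interval of length $V^{-1/2}$ contains at most $Cn$ values. The range $t<t_-$ contains at most $Cn\sqrt V$ values. Summation gives $\tZ=nw_*e^{O(Y^2)}$ and~\eqref{eq:tail}. The last estimate of Lemma~\ref{lem:saddle}(ii) then gives~\eqref{eq:laplace}.
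\end{proof}

\subsection{The logarithmic term}
Let $b=\beta/\theta_*$. Since $\theta_*-\gamma=2\Upsilon'(t_*)=O(\delta\kappa)$,
\begin{equation}\label{eq:b}
 1-b^2\sim\gamma^2-\beta^2\asymp\kappa .
\end{equation}
Up to a deterministic term, the determinant in $\Phi(z_*,t_*)$ contributes
\[
 \Lambda=-\frac12\sum_i\ln|b+1/b-\lambda_i| .
\]

\begin{lem}\label{lem:log}
If $\beta_\infty<1$, then $\Lambda-\const$ is tight. If $\beta_\infty=1$, then $(\Lambda-\const)/\sqrt{B_N}\dto\cN(0,1)$.
\end{lem}

\begin{proof}
If $\beta_\infty<1$, then with probability tending to one $\Lambda$ equals a linear eigenvalue statistic with a uniformly Lipschitz test function. Such a statistic has bounded variance by the Gaussian Poincar\'e inequality.

Let $\beta_\infty=1$. We apply Sections~\ref{sec:sphere} and~\ref{sec:second} with $(\beta,\kappa,V,\hat\xi)$ replaced by $(b,1-b,N(1-b)^3,0)$, and with $d=N^{-0.3}$. Fix $L\ge2$. Every $t\le L/N$ is regular and has $\theta_t-1\le d$. Moreover $\theta_0=1$ and $z(1)=b(b+1/b)$. By~\eqref{eq:rep}, \eqref{eq:envelope}, and Lemma~\ref{lem:saddle},
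\[
 \ln S_m=\Lambda+\const+O(Y^2+L)\qquad(t\le L/N).
\]
By~\eqref{eq:second}, $\E'|X_m-1|\to0$ uniformly over these $m$. So the part of the zero-field partition function with $t\le L/N$ has logarithm $\Lambda+\const+O_P(1)$.

At $\gamma=0$ the disorder average of the Gibbs measure is uniform on $\Sigma_N$, by sign symmetry. Hence these slices carry at least half of the Gibbs mass with probability at least $1-2/L$. Therefore $\Lambda$ differs from a copy of $\ln Z_N(b,0)$ by a deterministic term and a tight term. The claim follows from~\eqref{eq:DKzero} and~\eqref{eq:b}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt}}
\begin{proof}
By~\eqref{eq:laplace} and the estimate for $\tr G$ in Lemma~\ref{lem:good}, on a likely event
\begin{equation}\label{eq:decomp}
 \ln\tZ=\const+\Lambda+\zeta+o(\sqrt V),\qquad
 \zeta=\frac{Nt_*}2\Big(\beta W_0+\frac{\beta^2}N\sum_i(g_i^2-1)G_i(z_*)\Big).
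\end{equation}
Given $W'$, the variable $\zeta$ is a sum of independent centered terms. On $\cG_0$ we have $\|G\|^2=o(\tr G^2)$, so $\zeta$ is conditionally asymptotically Gaussian. Its conditional variance is
\[
 \frac{N\beta^2t_*^2}2\Big(1+\frac{\beta^2}N\tr G^2\Big)
 \sim\frac{N\beta^2}2\Big(1-\frac1{\theta_*}\Big)^2\Big(1-\frac{\beta^2}{\theta_*^2}\Big).
\]
The equation $\Psi(t_*)=0$ reads
\[
 \theta_*-1=\delta+\tfrac23(\theta_*-1)\big(1-\beta^2+o(1)\big).
\]
Thus $\theta_*-1\sim3\delta/(1+2\beta^2)$. By~\eqref{eq:b}, the variance is asymptotic to $A_N$. Since $\Lambda$ depends only on $W'$, Lemma~\ref{lem:log} gives the convergence in law.

Suppose that $V\ge N^c$. On $\cG$ we have $|\zeta|\le CY\sqrt V$. By (R2) and integration by parts, $|\Lambda-\const|\le\sqrt V$ on a likely event. Off the likely events we use $|\ln\tZ|\le CN(1+\|W\|)$. The $L^4$ bound now follows from~\eqref{eq:decomp} and the moment bounds for $Y$.
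\end{proof}

\section{The comparison: proof of Proposition~\ref{prop:compare}}\label{sec:compare}

\subsection{Proof of Proposition~\ref{prop:compare}(i)}
\begin{proof}
Take $d=\max(C\delta,N^{-0.3})=o(N^{-1/4})$. By~\eqref{eq:second}, $\E'|X_m-1|\to0$ uniformly over $t\in[t_-,2t_*]$. For the other $m$ we use $\E'|X_m-1|\le2$ and~\eqref{eq:tail}. Hence $\E'|Z/\tZ-1|\to0$ on a likely event.
\end{proof}

\subsection{Concentration inputs}
From now on $\delta\ge cN^{-1/4}$. Then $V\ge cN\delta^3\ge cN^{1/4}$, so likely events have probability $1-O(N^{-D})$. Let
\[
 \cI=\big\{m:\ P(m)>0,\ |t/t_*-1|\le\delta^{1/20}\big\},
\]
and let $Z_\cI$ and $\tZ_\cI$ be the sums restricted to $\cI$. Fix $W$ in the likely events of Lemmas~\ref{lem:good}, \ref{lem:second}, and~\ref{lem:laplace}, with $d=C\delta$. Put $K=N\delta^{3.9}\ge cN^{1/40}$. For $m\in\cI$ and $\delta^{2/5}\le\alpha\le\delta^{1/20}$, the bounds~\eqref{eq:B}, \eqref{eq:second}, and~\eqref{eq:secondB} give
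\begin{equation}\label{eq:inputs}
 \E'X_m^2\le e^K,\qquad
 \E'\big[X_m^2\la\mathbf 1_{\cB_{\alpha\delta}}\ra_m\big]+\pi_m^{\otimes2}(\cB_{\alpha\delta})\le e^{-c\alpha^2N\delta^3}.
\end{equation}

Also $|\bar x_m|^2=Nt\Gamma'(z_t)\le CN\delta$. For any probability measure $\la\cdot\ra$ on $\mathbb S_m$,
\[
 \big\|\la xx^\T\ra-\bar x_m\bar x_m^\T\big\|_F^2=\big\la(x^1\cdot x^2)^2-2(x^1\cdot\bar x_m)^2+|\bar x_m|^4\big\ra .
\]
Therefore, if $\la\mathbf 1_{\cB_{\alpha\delta}}\ra\le\delta^4$, then
\begin{equation}\label{eq:rankone}
 \big\|\la xx^\T\ra-\bar x_m\bar x_m^\T\big\|_F\le C\sqrt\alpha\,N\delta,\qquad\la\hat\xi(R)\ra\le C\delta^4 .
\end{equation}
To remove the weight $X_m^2$ from~\eqref{eq:inputs}, we need $\ln X_m\ge-o(N\delta^3)$ with high probability.

\begin{lem}\label{lem:lower}
For every $m\in\cI$, we have $\pr'(\ln X_m\ge-CN\delta^{3.15})\ge1-e^{-K}$.
\end{lem}

\begin{proof}
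Write $\hat H(\sigma)=\hat g\cdot\Xi(\sigma)$, where $\hat g$ is a standard Gaussian vector and $\Xi(\sigma^1)\cdot\Xi(\sigma^2)=N\hat\xi(R)$. Take $\alpha=\delta^{2/5}$ and let
\[
 \mathcal A=\big\{(O,\hat g):\ X_m\ge1/2,\ \la\mathbf 1_{\cB_{\alpha\delta}}\ra_m\le\delta^4\big\}.
\]
By~\eqref{eq:inputs} and the Paley--Zygmund and Markov inequalities,
\[
 \pr'(\mathcal A)\ge\tfrac14e^{-K}-4\delta^{-4}e^{-cN\delta^{3.8}}\ge\tfrac18e^{-K}.
\]
Haar measure on $SO(N-1)$ satisfies a logarithmic Sobolev inequality for the Frobenius distance with constant $O(1/N)$~\cite[Chapter~5]{Mec19}. By tensorization, $\pr'$ has Gaussian concentration with a universal constant for the metric $(N\|O-O'\|_F^2+|\hat g-\hat g'|^2)^{1/2}$. So with probability at least $1-e^{-K}$, a random point $(O',\hat g')$ lies within distance $C\sqrt K$ of some $(O,\hat g)\in\mathcal A$.

Put $U=O'O^{-1}$, so that $\|U-1\|_F\le C\sqrt{K/N}=C\delta^{1.95}$. Let $\la\cdot\ra_m$ be the Gibbs average at $(O,\hat g)$. By Jensen's inequality,
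\begin{align*}
 \ln\frac{X_m(O',\hat g')}{X_m(O,\hat g)}
 &\ge\frac\beta2\tr\Big[\big(\la xx^\T\ra_m-\bar x_m\bar x_m^\T\big)\big(U^\T WU-W\big)\Big]\\
 &\qquad+\big[H_W(U\bar x_m)-H_W(\bar x_m)\big]+(\hat g'-\hat g)\cdot\la\Xi\ra_m .
\end{align*}
By~\eqref{eq:rankone}, the first term is at least $-C\delta^{0.2}\cdot N\delta\cdot\delta^{1.95}=-CN\delta^{3.15}$. The second term has no part linear in $U-1$. Indeed, $U$ fixes $\bv$ and $|Ua|=|a|$, so by~\eqref{eq:square} it equals
\[
 -\tfrac12(Ua-a)^\T G^{-1}(Ua-a)\ge-C|a|^2K/N\ge-CK .
\]
The third term is at least $-CK$, because $|\la\Xi\ra_m|^2=N\la\hat\xi(R)\ra_m\le CK$. Since $X_m(O,\hat g)\ge1/2$, the lemma follows.
\end{proof}

Let $\la\cdot\ra_\cI$ be the Gibbs average of $Z_\cI$ and put $M=\la xx^\T\ra_\cI$. Let $\widetilde M$ be the mean of $xx^\T$ under the Gibbs measure of $\tZ_\cI$.

\begin{lem}\label{lem:twopoint}
On a likely event,
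\[
 Z\le2Z_\cI,\qquad\tZ\le2\tZ_\cI,\qquad\|M-\widetilde M\|_F=o(N\delta),\qquad\la\hat\xi(R)\ra_\cI\le C\delta^4 .
\]
\end{lem}

\begin{proof}
By a union bound, we may assume that the bound of Lemma~\ref{lem:lower} holds for all $m\in\cI$. Then $Z_\cI\ge e^{-CN\delta^{3.15}}\tZ_\cI$. By~\eqref{eq:tail},
\[
 \E'(Z-Z_\cI)=\tZ-\tZ_\cI\le e^{-cN\delta^{3.1}}\tZ_\cI .
\]
Markov's inequality gives the first two claims.

Next use~\eqref{eq:inputs} with $\alpha=\delta^{1/20}$. By Markov's inequality, on a likely event we have for all $m\in\cI$
\[
 \la\mathbf 1_{\cB_{\alpha\delta}}\ra_m\le\exp\big(CN\delta^{3.15}-cN\delta^{3.1}\big)\le\delta^4 .
\]
So~\eqref{eq:rankone} holds for both $\la\cdot\ra_m$ and $\pi_m$.

For $m\in\cI$, Lemma~\ref{lem:saddle} gives $z_t=z_*+o(\kappa^2)$. Hence $G_i(z_t)=(1+o(1))G_i(z_*)$ uniformly in $i$. It follows that $|\bar x_m\mp\bar x_*|=o(\sqrt{N\delta})$, according to the sign of $m$, where $\bar x_*=\sqrt{t_*}\,(\sqrt N\bv+\beta G(z_*)g)$. The two Gibbs measures are mixtures over $m\in\cI$, so both $M$ and $\widetilde M$ are within $o(N\delta)$ of $\bar x_*\bar x_*^\T$. Finally, $\la\hat\xi(R)\ra=|\la\Xi\ra|^2/N$ is a convex function of the measure, which gives the last claim.
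\end{proof}

\subsection{Correlated copies of the disorder}\label{subsec:chaos}
Let $F$ be a Lipschitz function of a standard Gaussian vector, with Wiener chaos components $F_k$. For two copies $\mathbf g^1,\mathbf g^2$ of the vector with correlation $s\in[0,1]$, put
\[
 \phi_F(s)=\E\,\nabla F(\mathbf g^1)\cdot\nabla F(\mathbf g^2)=\sum_{k\ge1}ks^{k-1}\E F_k^2 .
\]
Then $\phi_F$ is nondecreasing, $\var F=\int_0^1\phi_F(s)\,ds$, and $\phi_{F-F'}\le2\phi_F+2\phi_{F'}$. If $F$ is the log-partition function of a Gaussian Hamiltonian with covariance $N\xi(R)$, then
\[
 \phi_F(s)=N\E\la\xi(R)\ra_s ,
\]
where $\la\cdot\ra_s$ samples one configuration from each of the two correlated systems.

We regard $\ln Z_\cI$ and $\ln\tZ_\cI$ as functions of the Gaussian pair $(O^\T WO,\hat H)$. Both are log-partition functions with deterministic reference measures. For the first, $\xi(r)=\beta^2r^2/2+\hat\xi(r)$. For the second, $\xi(r)=\beta^2r^2/2$. The next lemma adapts the argument of Chen and Lam~\cite{CL19}.

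\begin{lem}\label{lem:chaos}
Suppose that $\beta_\infty=1$. For $F=\ln Z_\cI$ or $F=\ln\tZ_\cI$, and for $1-s\ge C\kappa$,
\[
 \phi_F(s)\le\frac{CNt_*^2}{(1-s)^2}+\frac{C\ln N}{1-s}.
\]
\end{lem}

\begin{proof}
Let $\psi(s,\omega)=\E\ln\la e^{\omega N\xi(R)}\ra_s$. Let $(x^1,\tilde x^1)$ and $(x^2,\tilde x^2)$ be independent pairs drawn from the tilted measure $\la\cdot\ra_{s,\omega}$. Gaussian integration by parts and $\xi\ge0$ give
\[
 \partial_s\psi=N\E\big\la\xi(R(x^1,\tilde x^1))-\xi(R(x^1,\tilde x^2))\big\ra_{s,\omega}\le\partial_\omega\psi .
\]
Thus $\psi(s,\omega)\le\psi(0,s+\omega)$. With $\omega=(1-s)/2$, two applications of Jensen's inequality yield
\begin{equation}\label{eq:CL}
 \omega\,\phi_F(s)\le\psi(s,\omega)\le\ln\E\big\la e^{(1-\omega)N\xi(R)}\big\ra_0 .
\end{equation}
At $s=0$ the two systems are independent. By permutation or rotation invariance, the averaged law of the pair is a mixture of products of uniform measures on slices $m_1,m_2\in\cI$. Here $|m_1m_2|\le2t_*$.

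By~\eqref{eq:scales} we may assume that $\omega\ge2(\beta^2-1)_+$. On the cube, (H1) gives $\xi\le(1+(\beta^2-1)_+)I$, and so $(1-\omega)\xi\le(1-\omega/2)I$. By~\eqref{eq:entropy}, the right side of~\eqref{eq:CL} is at most
\[
 C\ln N+N\sup_q\big(2t_*|q|-\omega q^2/4\big)=C\ln N+4Nt_*^2/\omega .
\]
On the sphere, $R=m_1m_2+\sqrt{(1-m_1^2)(1-m_2^2)}\,r$, where $r$ has density $\varpi(r)\le C\sqrt Ne^{-Nr^2/2}$. Since $r^2\ge R^2-4t_*|R|$ and $(1-\omega)\beta^2\le1-\omega/2$, the same bound holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}(ii)}
\begin{proof}
All the log-partition functions above have polynomially bounded fourth moments. By Lemma~\ref{lem:twopoint}, the differences $\ln Z-\ln Z_\cI$ and $\ln\tZ-\ln\tZ_\cI$ are therefore bounded in $L^2$. It remains to treat $F=\ln Z_\cI-\ln\tZ_\cI$.

We always have $\|M-\widetilde M\|_F\le2N$, so Lemma~\ref{lem:twopoint} gives
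\[
 \phi_F(1)=\frac{\beta^2}{2N}\E\|M-\widetilde M\|_F^2+N\E\la\hat\xi(R)\ra_\cI=o(N\delta^2).
\]
If $\beta_\infty<1$, then $\kappa\asymp1$ and $\var F\le\phi_F(1)=o(V)$.

If $\beta_\infty=1$, fix a large $L$ and split $\int_0^1\phi_F$ at $1-L\kappa$. We use monotonicity above this point and Lemma~\ref{lem:chaos} below it:
\[
 \var F\le L\kappa\,\phi_F(1)+\frac{CNt_*^2}{L\kappa}+C\ln^2N\le\Big(o(1)+\frac CL\Big)V .
\]
Letting $N\to\infty$ and then $L\to\infty$ finishes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:uniform}}\label{sec:cor}
\begin{proof}
\emph{The maximizers.} For $\beta\le1$, the replica symmetric formula holds for every $h$~\cite{BY22}. With $\mathsf z$ a standard Gaussian, it reads
\[
 F^{SK}(\beta,h)=\min_{q\in[0,1]}\Big\{\ln2+\E\ln\cosh(\beta\sqrt q\,\mathsf z+h)+\frac{\beta^2}4(1-q)^2\Big\}.
\]
The function $\tanh''$ is odd and is negative on $(0,\infty)$. Gaussian convolution preserves both properties. Hence $h\mapsto\E\tanh(\beta\sqrt q\,\mathsf z+h)$ is strictly concave on $(0,\infty)$ and vanishes at $0$, so its ratio to $h$ is strictly decreasing. Each function in the minimum is thus strictly concave in $h^2$, and so is the minimum. The maximizing value of $\mu^2$ is therefore unique. It is nonzero for $\gamma>1$ by~\cite[Proposition~1.1(ii)]{DK26a}.

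\emph{The limit law.} We may assume that $(\beta_N,\gamma_N)\to(\beta_\infty,\gamma_\infty)$. If $\gamma_\infty=1$, Theorem~\ref{thm:main} applies.

If $\gamma_\infty>1$, we use~\cite[Lemma~6.4]{DK26a}. It states that, for two copies of the model at $(\beta_\infty,\gamma_\infty)$ with correlation $s\in(0,1)$, the overlap satisfies $\E\la\mathbf 1\{||R|-u_s|>\eta\}\ra_s\le Ce^{-cN}$ for a constant $u_s$ and each $\eta>0$. When both matrices have norm at most $3$, replacing the parameters of either copy by $(\beta_N,\gamma_N)$ changes the Gibbs weights by a factor $e^{o(N)}$. So $|R|$ still converges to $u_s$. For $F=\ln Z_N(\beta_N,\gamma_N)-\ln Z_N(\beta_\infty,\gamma_\infty)$, it follows that $\phi_F(s)/N\to0$ boundedly on $(0,1)$. Hence $\var F=o(N)$, and~\eqref{eq:DK} gives a Gaussian limit with normalization $(N\nu_{\beta_\infty,\gamma_\infty})^{1/2}$. In this case $B_N=O(1)$.

\emph{The variance.} Apply what we have just proved to the parameters $(\beta_k,\gamma_k)$ at sizes $N_k$. Let $N_k$ grow so fast that $A_{N_k}/(1+B_{N_k})\to\infty$ and that, by~\eqref{eq:DK}, the normalization $(N_k\nu_{\beta_k,\gamma_k})^{1/2}$ also gives a standard Gaussian limit. The two normalizations must be asymptotically equal. If $\gamma_\infty>1$, this gives $\nu_{\beta_k,\gamma_k}\to\nu_{\beta_\infty,\gamma_\infty}$. If $\gamma_\infty=1$, it gives $N\nu_{\beta_N,\gamma_N}\sim A_N$, since by~\eqref{eq:AB} the ratio of these two quantities depends only on the parameters. This proves the corollary.
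\end{proof}

\end{document}
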